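\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{One cubic polynomial governs the anti-Hebbian pitchfork in a symmetric two-neuron network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Gong, Chen, and Ching that strong anti-Hebbian learning causes a pitchfork bifurcation. The setting is theirs: two reciprocally connected logistic neurons with unit decay rates, a common learning rate $c$, and no inputs. When the equilibria are parametrized by the difference of the neural states, their number and stability can be read from one explicit cubic polynomial. There is one equilibrium for $c\ge c_0\approx-123.72$, and there are exactly three, two of them stable, for every $c<c_0$. The same polynomial shows that the cubic coefficient of the normal form is $-5/24$, so the pitchfork is nondegenerate and supercritical. By a separate argument, we show that the unique equilibrium of this model is globally asymptotically stable for all $c\ge c_0$.
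\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hether} a recurrent network has one attractor or several determines what it can compute. A single attractor suits convex optimization, whereas associative memory needs many \cite{hopfield}. If the synapses keep adapting while the neurons evolve, the learning rate becomes a parameter of the vector field, and changing it may carry the network from one regime to the other.

Such coupled dynamics have been approached in several ways. In \cite{dong}, an energy function is used to prove convergence under symmetric Hebbian learning. In \cite{kozachkov,centorrino}, contraction theory provides parameter conditions that exclude multistability. More recently, large random plastic networks have been treated by mean-field theory \cite{clark}, and convergence from almost every initial state has been proved for a Hebbian/anti-Hebbian subspace learning model with matched time scales \cite{lipshutz}.

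The closest work is that of Gong, Chen, and Ching \cite{gong}. Their main theorem \cite[Theorem 5]{gong} states that a symmetric two-neuron network undergoes a pitchfork bifurcation at a negative learning rate $c_0$, and we know of no other proof of it. They fix the learning rate and eliminate variables, which leads to a scalar equation with logarithms and square roots whose number of solutions is stated without proof. They then express the eigenvalues at the symmetric equilibrium by radicals, examine their signs case by case, and apply an equivariant bifurcation theorem. Its genericity conditions are asserted, and the stability of the new equilibria is supported by simulation.

In this study, we fix the difference of the neural states and solve for the learning rate. The equilibrium condition then becomes linear in a function $r$ of one neural state, and the characteristic polynomial depends on the equilibrium only through the values of $r$. The stability of all asymmetric equilibria reduces to the inequalities $\tanh y<y<\sinh y$ for $y>0$. Their number comes for free, because a branch with invertible Jacobian cannot turn back. We never count the roots of a transcendental equation or compute higher derivatives of the vector field.

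Some ingredients come from earlier work. The symmetry, the value $c_0$, and the idea of factoring the characteristic polynomial at the symmetric equilibrium are from \cite{gong}, where $r$ also occurs inside one eigenvalue. The relation between the direction of a branch and its critical eigenvalue is the classical exchange of stability \cite{sattinger,crandall}. Our contribution is the explicit solution away from the plane of symmetry and the proof built on it.

Section II recalls the model. Section III finds all its equilibria, proves the bifurcation theorem, and states a supplementary result on global stability. Section IV concludes. The Appendix concerns only the supplementary result.

\section{Mathematical model of the plastic network}
\subsection{Coupled dynamics of neurons and synapses}
Consider two neurons with states $x_1,x_2$, joined by synapses with weights $w_1,w_2$. Under the hypotheses of \cite[Theorem 5]{gong}, namely unit decay rates, a common learning rate $c\in\mathbb{R}$, and no inputs, the dynamics are
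\begin{equation}\label{full}
\begin{aligned}
&\dot x_1=-x_1+w_2\phi(x_2),\quad \dot x_2=-x_2+w_1\phi(x_1),\\
&\dot w_i=-w_i+c\phi(x_1)\phi(x_2),\quad i=1,2.
\end{aligned}
\end{equation}
Here $\phi(x):=1/(1+e^{-x})$, so that $\phi'=\phi(1-\phi)$. Learning is \emph{Hebbian} for $c>0$ and \emph{anti-Hebbian} for $c<0$.

\subsection{The symmetric minimal model}
The difference $w_1-w_2$ decays like $e^{-t}$. It vanishes at equilibria and only adds an eigenvalue $-1$ there. As in \cite{gong}, we therefore set $w_1=w_2=w$ and study
\begin{equation}\label{model}
\begin{aligned}
&\dot x_1=-x_1+w\phi(x_2)\\
&\dot x_2=-x_2+w\phi(x_1)\\
&\dot w=-w+c\phi(x_1)\phi(x_2).
\end{aligned}
\end{equation}
We write this as $\dot X=G(X,c)$ with $X=(x_1,x_2,w)$. The vector field commutes with $S(x_1,x_2,w):=(x_2,x_1,w)$, so the plane $L:=\{x_1=x_2\}$ is invariant. The displacement from $L$ is measured by
\[y:=(x_1-x_2)/2.\]

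\section{Main Results for the Minimal Model}
\subsection{Equilibria characterization}
Define
\[r(x):=-x(1-\phi(x))=\frac{-x}{1+e^{x}},\]
and abbreviate $\phi_i:=\phi(x_i)$ and $r_i:=r(x_i)$. We need two properties of $r$. First,
\begin{equation}\label{third}
1+3r(x)>0\quad\text{for all }x\in\mathbb{R}.
\end{equation}
This is clear for $x\le0$, and for $x>0$ it follows from $1+e^x>2+x+x^2/2\ge3x$. Second, $r$ is positive exactly on $(-\infty,0)$, and there
\[r'=-(1-\phi)-r\phi<0.\]
Hence $r$ maps $(-\infty,0)$ onto $(0,\infty)$ with a smooth inverse $\rho$. The critical values are
\[x_0:=\rho(1),\qquad \phi_0:=\phi(x_0),\qquad c_0:=x_0/\phi_0^3.\]
This is the threshold $c_0\approx-123.72$ of \cite{gong}. We can now list the equilibria for all learning rates at once.

\begin{lemma}\label{branches}
The equilibria of \eqref{model} form two smooth curves.
\begin{enumerate}
\item For each $c$, there is exactly one equilibrium $\hat X(c)=(\hat x,\hat x,c\phi(\hat x)^2)$ in $L$. Moreover, $d\hat x/dc>0$ and $\hat x(c_0)=x_0$.
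\item For each $y\ne0$, there is exactly one solution $(X,c)=(X(y),C(y))$ of $G=0$ with $x_1-x_2=2y$. It satisfies
\begin{equation}\label{key}
r_1=\frac{ye^{-y}}{\sinh y},\qquad r_2=\frac{ye^{y}}{\sinh y}.
\end{equation}
This curve passes smoothly through $(\hat X(c_0),c_0)$ at $y=0$, with $X(-y)=SX(y)$ and $C(-y)=C(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The equation $G=0$ says that
\begin{equation}\label{eq}
w=\frac{x_1}{\phi_2}=\frac{x_2}{\phi_1},\qquad c=\frac{w}{\phi_1\phi_2}.
\end{equation}
On $L$, it reduces to $c=\hat x/\phi(\hat x)^3$. The function $x/\phi(x)^3$ tends to $\pm\infty$ as $x\to\pm\infty$, and its derivative $(1+3r)/\phi^3$ is positive by \eqref{third}. This proves 1).

In general, \eqref{eq} determines $w$ and $c$ from $(x_1,x_2)$, subject to the single condition
\[x_1(1+e^{-x_2})=x_2(1+e^{-x_1}).\]
With $x_2=x_1-2y$, this becomes $x_1e^{-x_1}(e^{2y}-1)=-2y(1+e^{-x_1})$, that is,
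\[(e^{2y}-1)\,r_1=2y.\]
For $y\ne0$, the only solution is $x_1=\rho(ye^{-y}/\sinh y)$, which extends smoothly to $y=0$ with value $x_0$. Exchanging the neurons replaces $y$ by $-y$. This gives the formula for $r_2$ and the symmetry of the curve.
\end{proof}

\subsection{Bifurcation analysis}
The numbers $r_1$ and $r_2$ also determine the spectrum of the Jacobian $J$ of \eqref{model}.

\begin{lemma}\label{spectrum}
At any equilibrium, let $s:=r_1+r_2$ and $p:=r_1r_2$. The eigenvalues of $J$ are $\lambda=\mu-1$, where $\mu$ runs over the roots of
\[P(\mu):=\mu^3+(s-p)\mu-2p.\]
\end{lemma}
\begin{proof}
We have $J=M-I$ with
\[M=\begin{bmatrix}
0&w\phi_2'&\phi_2\\
w\phi_1'&0&\phi_1\\
c\phi_1'\phi_2&c\phi_1\phi_2'&0
\end{bmatrix}.\]
By \eqref{eq} and $\phi'=\phi(1-\phi)$,
\[M_{12}M_{21}=p,\quad M_{13}M_{31}=-r_1,\quad M_{23}M_{32}=-r_2,\]
so the principal $2\times2$ minors sum to $s-p$. The trace is zero, and $\det M=2w^2\phi_1'\phi_2'=2p$. Thus $\det(\mu I-M)=P(\mu)$.
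\end{proof}

These two lemmas suffice for the entire bifurcation diagram. To express the result as a normal form, as is done in \cite{gong}, we recall two general facts \cite[Sections 5.1, 5.2, and 7.4]{kuznetsov}. They are used only for statement 3) below.

(a) Suppose that a smooth family of vector fields commutes with a reflection $S$. Suppose also that, at $c=c_0$, an $S$-fixed equilibrium has a simple zero eigenvalue and all other eigenvalues in the open left half-plane. Then, for $c$ near $c_0$, there is an $S$-invariant, locally flow-invariant curve, the center manifold, which contains all nearby equilibria. It has any prescribed finite smoothness, jointly with $c$, and at $c_0$ it is tangent to the null vector. Locally, the system is topologically equivalent to the product of its restriction to this curve and a linear sink.

(b) An odd scalar family $\dot y=\beta(c)y+\kappa(c)y^3+O(y^5)$ with $\beta(c_0)=0$, $\beta'(c_0)\ne0$, and $\kappa(c_0)<0$ is locally topologically equivalent to $\dot y=\beta y-y^3$.

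\begin{theorem}\label{main}
The equilibrium $\hat X$ of \eqref{model} has a supercritical pitchfork bifurcation at $c=c_0$. More precisely:
\begin{enumerate}
\item $\hat X$ is exponentially stable for $c>c_0$ and unstable for $c<c_0$.
\item For $c\ge c_0$, there is no other equilibrium. For every $c<c_0$, there are exactly two others. They are exponentially stable, are exchanged by $S$, and tend to $\hat X(c_0)$ as $c\uparrow c_0$.
\item Near $(\hat X(c_0),c_0)$, there is a one-dimensional $S$-invariant center manifold, on which
\[\dot y=\beta(c)y+\kappa(c)y^3+O(y^5)\]
with $\beta(c_0)=0$, $\beta'(c_0)<0$, and $\kappa(c_0)=-5/24$. This flow is locally topologically equivalent to $\dot y=\beta y-y^3$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) At $\hat X$, we have $r_1=r_2=\hat r:=r(\hat x)$, and
\[P(\mu)=(\mu-\hat r)(\mu^2+\hat r\mu+2\hat r).\]
In terms of $\lambda=\mu-1$, the quadratic factor is
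\begin{equation}\label{quad}
\lambda^2+(2+\hat r)\lambda+(1+3\hat r).
\end{equation}
Its coefficients are positive by \eqref{third}, so its roots have negative real parts. The remaining eigenvalue $\hat r-1$ has the sign of $x_0-\hat x$, which is the sign of $c_0-c$.

2) At $X(y)$ with $y\ne0$, formula \eqref{key} gives
\begin{equation}\label{sp}
s=\frac{2y}{\tanh y}>2,\qquad 0<p=\frac{y^2}{\sinh^2y}<1.
\end{equation}
Hence $P'>0$ on $\mathbb{R}$, and
\[P(0)=-2p<0<1+s-3p=P(1).\]
So $P$ has a single real root $\mu(y)$, and it lies in $(0,1)$. The roots sum to zero, so the other two have real part $-\mu(y)/2$. All eigenvalues of $J$ therefore have negative real parts, and $X(y)$ is exponentially stable.

To count these equilibria, differentiate $G(X(y),C(y))=0$:
\[JX'(y)=-C'(y)\,\partial_cG.\]
For $y\ne0$, the matrix $J$ is invertible, and $X'(y)\ne0$ because $x_1-x_2=2y$. Hence $C'(y)\ne0$. For $y>0$, we also have $x_2=x_1-2y<-2y$, and so $C(y)=x_2/(\phi_1^2\phi_2)<-2y$. It follows that $C$ decreases strictly from $c_0$ to $-\infty$ on $[0,\infty)$. Since $C$ is even, the equation $C(y)=c$ has no nonzero solution for $c\ge c_0$. For $c<c_0$, it has exactly two solutions $\pm y$, which tend to $0$ as $c\uparrow c_0$.

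3) By the proof of 1), fact (a) applies at $c_0$. There $w\phi'(x_0)=-r(x_0)=-1$, so the null vector of $J$ is $(1,-1,0)^\top$. Thus $y$ is a coordinate on the center manifold, and the flow $\dot y=f(y,c)$ on it is odd in $y$. This gives the stated form of the expansion.

At a zero of $f$, the number $\partial_yf$ is a real eigenvalue of $J$. Near the bifurcation, $J$ has only one real eigenvalue, because $s-p$ is close to $1$. On the symmetric branch, this yields $\beta(c)=r(\hat x(c))-1$, so $\beta(c_0)=0$ and $\beta'(c_0)=r'(x_0)\hat x'(c_0)<0$. On the other branch, it yields
\[\mu(y)-1=\partial_yf-f/y=2\kappa(C(y))\,y^2+O(y^4),\]
where we used $f=0$. By \eqref{sp}, $s=2+\frac23y^2+O(y^4)$ and $p=1-\frac13y^2+O(y^4)$. Thus $P(1)=\frac53y^2+O(y^4)$ and $P'(1)=4+O(y^2)$, whence
\[\mu(y)-1=-\tfrac{5}{12}y^2+O(y^4).\]
Comparing the two expansions gives $\kappa(c_0)=-5/24$, and fact (b) completes the proof.
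\end{proof}

Theorem \ref{main} contains Lemma 4 and Theorem 5 of \cite{gong}, along with the count and stability of equilibria reported there.

One may further ask whether $\hat X$ attracts every solution whenever it is the only equilibrium. In \cite[Theorem 6]{gong}, this is obtained for $c>-16$, and the remaining range is left open. The following supplement answers the question.

\begin{theorem}\label{global}
The equilibrium $\hat X$ of \eqref{model} is globally asymptotically stable in $\mathbb{R}^3$ if and only if $c\ge c_0$.
\end{theorem}
\begin{proof}
See the Appendix. We keep the plan of \cite{gong}, which is to prove attraction to $L$ and then to exclude periodic orbits in $L$. The new element is a Lyapunov function that works up to $c_0$.
\end{proof}

\section{Conclusions}
We have derived the anti-Hebbian pitchfork of the symmetric two-neuron model from the explicit values \eqref{key} and one cubic polynomial. This determines the number of equilibria and their stability for every learning rate, as well as the normal form at $c_0$. In addition, $c_0$ is the exact threshold for global stability of this model.

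Formula \eqref{key} relies on the logistic activation and on the symmetry between the neurons. We make no claim about unequal parameters or about the larger networks simulated in \cite{gong}. We also leave open whether every solution converges to one of the three equilibria when $c<c_0$.

\section*{Appendix}
\subsection{An inequality for Theorem \ref{global}}
Set $m_0:=-x_0$ and $\theta:=1-m_0/2$. The equation $r(x_0)=1$ gives $m_0=1+e^{-m_0}$ and $\phi_0e^{m_0}=1-\phi_0=1/m_0$. Consequently,
\begin{equation}\label{ident}
\phi_0(1+\cosh m_0)=m_0/2,\qquad \phi_0\sinh m_0=\theta.
\end{equation}
The increasing function $m-1-e^{-m}$ changes sign between $1.278$ and $1.279$. Hence $0.217<\phi_0<1/3$ and $\theta>0.36$.

\begin{lemma}\label{ineq}
If $0<|y|<m$, then
\[\frac{\sinh y}{y}<\phi_0(\cosh m+\cosh y)+\theta\,\frac{e^{-m}+\cosh y}{m}.\]
\end{lemma}
\begin{proof}
Denote the right-hand side by $R$. Comparing Taylor coefficients gives $(\sinh y)/y<(2+\cosh y)/3$, so it suffices to prove $R\ge(2+\cosh y)/3$. The function
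\[k(m):=\phi_0(1+\cosh m)+\theta(1+e^{-m})/m\]
is convex for $m>0$. By \eqref{ident} and $m_0=1+e^{-m_0}$, we have $k(m_0)=1$ and $k'(m_0)=0$. Thus $k\ge1$. If $m\le3$, then $\phi_0+\theta/m>1/3$, and
\[R=k(m)+\Big(\phi_0+\frac{\theta}{m}\Big)(\cosh y-1)\ge\frac{2+\cosh y}{3}.\]
If $m>3$, then $\cosh m>10$. Using $\cosh y<\cosh m$ and $\phi_0<1/3$, we obtain
\[R-\tfrac13\cosh y>(2\phi_0-\tfrac13)\cosh m>1.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{global}}
\begin{proof}
By Theorem \ref{main}, $\hat X$ is unstable for $c<c_0$ and locally asymptotically stable for $c\ge c_0$; at $c=c_0$, this follows from statement 3) and fact (a). It remains to show that every solution tends to $\hat X$ when $c\ge c_0$. Since $0<\phi<1$, first $w$ and then $x_1,x_2$ are bounded in forward time. The positive limit set $\Omega$ of a solution is therefore nonempty, compact, and invariant. We first prove that $\Omega\subset L$.

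\noindent\textbf{Case I:} $c\ge0$. Here $\liminf_{t\to\infty}w\ge0$. By the mean value theorem, $\dot y=-(1+wD)y$ with $0<D\le1/4$. Hence $y\to0$.

\noindent\textbf{Case II:} $c_0\le c<0$. Along the solution, $\phi_1,\phi_2\ge\varepsilon$ for some $\varepsilon>0$. So $\limsup w\le c\varepsilon^2$ and $\limsup x_i\le c\varepsilon^3$. Both $\Omega$ and a tail of the solution thus lie in the open octant $N:=\{x_1,x_2,w<0\}$.

Put $m:=-(x_1+x_2)/2$, so that $|y|<m$ in $N$, and let $K:=\cosh m+\cosh y$. Then $\phi_1-\phi_2=(\sinh y)/K$ and $\phi_1+\phi_2=(e^{-m}+\cosh y)/K$. In $N$, this gives
\[\dot y=-y+\frac{|w|\sinh y}{2K},\quad
\dot m=-m+\frac{|w|(e^{-m}+\cosh y)}{2K}.\]
Let $v:=m_0/\phi_0$ and $\eta:=\phi_0/(4v)$, and note that $1-\theta=\phi_0v/2$. By Lemma \ref{ineq}, in $N\setminus L$ we have
\begin{equation}\label{first}
\frac{d}{dt}\ln\frac{|y|}{m^{\theta}}<\frac{\phi_0}{2}(|w|-v)\le\eta(w^2-v^2).
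\end{equation}
Next, let $U:=w^2/2-c\ln(1+e^{x_1})$. The function $x\phi(x)$ has derivative $\phi(1-r)$, so its minimum is $x_0\phi_0<0$. Hence
\begin{equation}\label{second}
\dot U=cx_1\phi_1-w^2\le c_0x_0\phi_0-w^2=v^2-w^2.
\end{equation}
The function $V:=|y|\,m^{-\theta}e^{\eta U}$ is continuous on $N$ and vanishes on $N\cap L$. By \eqref{first} and \eqref{second}, it decreases strictly along solutions in $N\setminus L$. It therefore has a limit along the given solution and is constant on $\Omega$. Since $\Omega$ is invariant, $\Omega\subset L$.

In both cases, we are left with the dynamics on $L$,
\[\dot x=-x+w\phi(x),\qquad \dot w=-w+c\phi(x)^2.\]
Its only equilibrium $\hat X$ has characteristic polynomial \eqref{quad} and is thus a sink within $L$. After division by $\phi(x)$, this vector field has divergence $-(2+r(x))/\phi(x)$, which is negative on the whole plane by \eqref{third}. The Bendixson--Dulac criterion then excludes periodic orbits. By the Poincar\'e--Bendixson theorem, a nonempty compact planar limit set without equilibria is a periodic orbit (see \cite{wiggins} for both results). So the limit set of each solution in $L$ contains the sink $\hat X$, and that solution converges to it.

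Finally, a sink attracts compact subsets of its basin uniformly. Since $\Omega\subset L$ is compact and is mapped onto itself by the flow, $\Omega=\{\hat X\}$.
\end{proof}

\end{document}
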